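# On Interpolating Noisy Data with Shortest DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error of the shortest disjunctive normal form (DNF) that agrees with a noisy training set. Suppose that many of the features are irrelevant independent bits of bias $q$. For all but countably many $q$, including every rational $q\neq 1/2$, we prove that the shortest DNF stores the labels at the entropy rate and that its error converges to the Cover–Hart error of the nearest-neighbour rule. For $q=1/2$ the overfitting is still tempered, but the error need not converge, and we compute an interval of its limit points. For sparse features the overfitting can be catastrophic: arbitrarily little label noise can produce an error arbitrarily close to $1/2$.

## 1. Introduction

Suppose a learner receives $N$ examples, each described by $n$ binary features and marked as positive or negative, and must explain them by if-then rules. A rule is a conjunction of literals, and a set of rules is a DNF. Occam's razor recommends the shortest DNF that agrees with every example. Blumer et al. [1] justified this choice when the labels come from a short formula. Crama et al. [2] based the logical analysis of data on DNFs that agree with the training set, and Boros et al. [3] reported that optimized rules of this kind appear not to overfit. If a fixed fraction of the labels is wrong, however, the shortest DNF must memorize the mistakes. Its length grows with $N$, and the classical bounds no longer determine its error.

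Mallinar et al. [4] call such overfitting *benign* if the error tends to the optimum, *catastrophic* if the predictions become worthless, and *tempered* in between. Manoj and Srebro [5] proved that the shortest interpolating program is tempered: under independent label noise of rate $\varepsilon$, its error tends to $2\varepsilon(1-\varepsilon)$. Harel et al. [6] obtained the same limit for the smallest threshold networks with binary weights and depth at least $16$. Both proofs store the noise in a pseudorandom function and add it to the target modulo two, which a short DNF cannot do. Nakkiran and Bansal [7] conjectured that interpolating classifiers in general reproduce the distribution of the labels on every learnable partition of the input space. They named this property feature calibration and proved it for the nearest-neighbour rule. To our knowledge, the type of overfitting and the validity of feature calibration have both been open for shortest DNFs.

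Here we show that the answers depend on the irrelevant features.

1. If these have a fixed bias $q$ with $\ln q/\ln(1-q)$ irrational, the shortest DNF is asymptotically calibrated on the relevant features. Its error tends to the nearest-neighbour limit of Cover and Hart [8]. The target and the noise may depend on the relevant features in any way (Theorems 4.3 and 4.4).
2. For every fixed bias, overfitting under independent noise is tempered. Under the uniform distribution, however, the error can oscillate forever, and calibration can fail even for the trivial partition (Theorem 5.2).
3. With sparse features the overfitting can be catastrophic (Theorem 5.3). The distribution-free theorem of [5] therefore has no analogue for DNFs.

As in [5, 6], we bound the length of the interpolator and then deduce its error from its length. The main work is to attain the entropy bound, with the exact constant, at depth two. We cover the positive examples in many small rounds, an idea that Pippenger [9] used, following Rödl, for the full truth table of a random Boolean function. In Section 5 we combine a second moment bound with concentration in the manner of Frieze [10].

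## 2. Partially defined Boolean functions and shortest DNFs

Let $\mathcal B=\{0,1\}$. A *literal* is a feature or its negation. A *term* is a nonempty conjunction of literals of distinct features. A *DNF* is a disjunction of terms, or one of the two constants. Its *length* $|F|$ is the number of occurrences of literals in it.

We view a training set as an $N\times n$ binary matrix whose rows are marked positive or negative. This is a partially defined Boolean function, provided that no positive row equals a negative row.

**Definition 2.1.** A DNF is *consistent* if it is true on every positive row and false on every negative row. A *shortest DNF*, denoted by $\hat F$, is a consistent DNF of minimum length, with ties broken arbitrarily.

In all our settings a consistent DNF exists with probability tending to one. We normalize the length by
$$\tau(F)=\frac{|F|\ln(8n)}{N}.$$
A DNF of length $L\ge1$ is specified by listing its literals and marking those that end a term. There are thus at most $(4n)^L$ of them, and
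$$\sum_F(8n)^{-|F|}\le 3. \tag{1}$$

## 3. The learning model

All limits are taken as $N\to\infty$, possibly along a subsequence, and "whp" means with probability tending to one. We assume throughout that
$$\ln\ln N=o(\ln n),\qquad \ln\ln n=o(\ln N). \tag{2}$$
This permits every polynomial relation between $N$ and $n$. Put $W=\ln N\cdot\ln n$. By (2), $W=N^{o(1)}$ and $W=n^{o(1)}$.

Let $Z=(Z_1,Z_2,\dots)$ be a finite or infinite sequence of bits, called the relevant features, and let $Y\in\mathcal B$ be the label. The law of $(Z,Y)$ is arbitrary but does not depend on $N$. Write
$$\eta(y\mid z)=\Pr[Y=y\mid Z=z],\qquad \eta(z)=\eta(1\mid z),\qquad H=\mathbb E\,h(\eta(Z)),$$
where $h$ is the binary entropy in nats. The learner sees $N$ independent copies of $(X,Y)$, with $X\in\mathcal B^n$. We always assume that $\Pr[Y=y\mid Z,X]=\eta(y\mid Z)$.

**Definition 3.1.** The data have *irrelevant features of bias $q$*, for a fixed $q\in(0,1)$, if

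- each $Z_j$ is a coordinate of $X$ for all large $N$, and
- some $n^{1-o(1)}$ coordinates of $X$ are independent Bernoulli$(q)$ bits, jointly independent of $(Z,Y)$.

The other coordinates are unrestricted.

**Definition 3.2.** The out-of-sample error is $E_{\rm out}(F)=\Pr[F(X)\ne Y]$. The labels have *independent noise of rate* $\varepsilon\in(0,1/2)$ if $\eta(f(z)\mid z)=1-\varepsilon$ for some target $f$ and all $z$. In that case the *clean error* is $E_{\rm cl}(F)=\Pr[F(X)\neq f(Z)]$.

Probabilities and expectations involving $F(X)$ refer to a fresh example, with $F$ held fixed. Under independent noise, $H=h(\varepsilon)$ and $E_{\rm out}=\varepsilon+(1-2\varepsilon)E_{\rm cl}$. The nearest-neighbour limit $2\varepsilon(1-\varepsilon)$ corresponds to $E_{\rm cl}=\varepsilon$.

The following is a high-probability form of the description-length argument of [5].

**Lemma 3.3.** Fix a bounded measurable function $\varphi(z,y)$ and a sequence $e_N=o(N)$. Whp, every DNF $F$ with at most $e_N$ training errors satisfies
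$$\mathbb E\,\varphi(Z,Y)-\ln\mathbb E\,e^{\varphi(Z,F(X))}\le\tau(F)-H+o(1),$$
where the $o(1)$ does not depend on $F$.

**Proof.** Let $m_F=\mathbb E\,e^{\varphi(Z,F(X))}$. For a set $S$ of at most $e_N$ rows, put
$$M_{F,S}=\prod_{i\notin S}\frac{\mathbf 1\{F(X^{(i)})=Y^{(i)}\}\,e^{\varphi(Z^{(i)},Y^{(i)})}}{m_F\,\eta(Y^{(i)}\mid Z^{(i)})}.$$
The factors are independent. Conditioning on $(Z^{(i)},X^{(i)})$ shows that each has mean at most one. There are $e^{o(N)}$ sets $S$, so (1) and Markov's inequality give, whp, $M_{F,S}\le(8n)^{|F|}e^{o(N)}$ for all $F$ and $S$.

Take $S$ to be the set of training errors of $F$. With $\zeta_i=\varphi(Z^{(i)},Y^{(i)})-\ln\eta(Y^{(i)}\mid Z^{(i)})$, we get
$$\sum_{i\notin S}\zeta_i-(N-|S|)\ln m_F\le N\tau(F)+o(N).$$
The $\zeta_i$ have a fixed law with mean $\mathbb E\varphi+H$ and finite second moment. By the law of large numbers and the Cauchy–Schwarz inequality, whp the sum is $N(\mathbb E\varphi+H)+o(N)$ for every $S$. Since $\ln m_F$ is bounded, the lemma follows. $\square$

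Under independent noise we use the cross entropy
$$c(v)=\varepsilon\ln\frac1v+(1-\varepsilon)\ln\frac1{1-v}.$$
It decreases strictly on $(0,\varepsilon]$ and increases strictly on $[\varepsilon,1)$.

**Corollary 3.4.** Let $\tau$ be a constant. Let $F$ be a DNF, depending on the sample, that whp has $o(N)$ training errors and $\tau(F)\le\tau+o(1)$.

(a) We have $\tau\geq H$. For every measurable $\psi$ with values in $[0,1]$, whp
$$|\mathbb E\,\psi(Z,F(X))-\mathbb E\,\psi(Z,Y)|\le\sqrt{(\tau-H)/2}+o(1).$$

(b) Suppose the noise is independent and $c(v)>\tau$. If $v>\varepsilon$, then $E_{\rm cl}(F)<v$ whp. If $v<\varepsilon$, then $E_{\rm cl}(F)>v$ whp.

**Proof.** (a) The choice $\varphi=0$ gives $\tau\ge H$. Now take $\varphi=\pm\theta\psi$ with $\theta>0$. Hoeffding's lemma, $\ln\mathbb Ee^{\pm\theta\psi}\le\pm\theta\,\mathbb E\psi+\theta^2/8$, bounds the difference by $(\tau-H)/\theta+\theta/8+o(1)$. Optimize over $\theta$.

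(b) Let $e^{\varphi(z,y)}$ be $\varepsilon/v$ if $y\ne f(z)$, and $(1-\varepsilon)/(1-v)$ otherwise. Then $\mathbb E\varphi+H=c(v)$. The quantity $m_F$ is affine in $E_{\rm cl}(F)$, equals $1$ when $E_{\rm cl}(F)=v$, and has slope of the same sign as $\varepsilon-v$. If the conclusion fails, then $m_F\le1$, and Lemma 3.3 gives the contradiction $c(v)\le\tau+o(1)$. $\square$

Besides Chernoff bounds, we use three standard results [11, 12].

- *Turán's theorem.* A graph with $A$ vertices and average degree $d$ has an independent set of size at least $A/(d+1)$.
- *McDiarmid's inequality.* If $D$ is a function of $m$ independent variables, and changing one variable changes $D$ by at most $1$, then $\Pr[D\le\mathbb ED-x]\le e^{-2x^2/m}$ for $x\geq0$.
- *The local lemma.* Suppose each event $E_i$ is mutually independent of the events $E_j$ with $j\notin J_i\cup\{i\}$, and $\Pr[E_i]\le x_i\prod_{j\in J_i}(1-x_j)$ with all $x_i\in[0,1)$. Then none of the events occurs with probability at least $\prod_i(1-x_i)$.

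## 4. Shortest DNFs and the nearest-neighbour limit

A term in the irrelevant features is true with probability $q^i(1-q)^j$ for some $i,j$. We need to know how finely these values are spaced.

Put $\Gamma(q)=1$ if $\ln q/\ln(1-q)$ is irrational. Otherwise let $\Gamma(q)$ be the largest number of which both $q$ and $1-q$ are integer powers. With $\rho=\max(q,1-q)$, we always have $\Gamma(q)\le1/\rho\le2$.

Only countably many $q$ have $\Gamma(q)>1$. The only rational one is $1/2$, because comparing denominators in $q^i=(1-q)^j$ gives $i=j$.

Modulo $\ln q$, the nonnegative multiples of $\ln(1-q)$ are either dense or run through all multiples of $\ln\Gamma(q)$. Hence for every $\gamma>\Gamma(q)$ there is $b_0$ such that, for every $x>0$,
$$x/\gamma\le q^{w-b}(1-q)^b\le x\quad\text{for some integers } w \text{ and } 0\le b\le b_0. \tag{3}$$

Write $w_0=\ln N/\ln(1/q)$. The next lemma provides one round of the covering.

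**Lemma 4.1.** Fix $q,\beta,\xi\in(0,1)$ and $\gamma>\Gamma(q)$. Consider a matrix of independent Bernoulli$(q)$ entries with $n^{1-o(1)}\le n$ columns, $P\ge N/W^2$ positive rows and $Q\ge\beta N$ negative rows, where $M=P+Q\le N$. For large $N$, uniformly in $P$ and $Q$, there are integers $w=(1+o(1))w_0$ and $s$ such that
$$w\ln n\le\frac{\gamma+o(1)}{1-\xi}\;s\ln\frac MP \tag{4}$$
and the following holds. One can select terms of length $w$, each true on exactly $s$ rows, all positive, so that no two are true on a common row and the expected number of rows covered is at least $P/W^2$.

**Proof.** Let $\ell=\ln(M/P)$, so that $\beta\le\ell\le2\ln W$. Apply (3) to
$$x=\frac{(1-\xi)\,w_0\ln n}{M\ell}=N^{-1+o(1)},$$
and let $\mu=q^{w-b}(1-q)^b\in[x/\gamma,x]$. Then $w=(1+o(1))w_0$. Put $s=\lfloor\mu M\rfloor$. We have $s\to\infty$, $s=O(W)$ and $s\ell\le(1-\xi)w_0\ln n$, and (4) holds.

Form $w$ disjoint groups of $g=n^{1-o(1)}$ columns. A *candidate* is a term with one literal from each group, negated exactly in the last $b$ groups. There are $g^w$ candidates, and each is true on a given row with probability $\mu$. Call a candidate *good* if it is true on exactly $s$ rows, all positive. Let $A$ be the number of good candidates.

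Since $s^2=o(P)$ and $\mu^2M=o(1)$, a candidate is good with probability
$$\pi=\binom Ps\mu^s(1-\mu)^{M-s}=(1+o(1))\frac{(P\mu)^se^{-\mu M}}{s!}\ge\frac{e^{-s\ell}}{3\sqrt s}.$$
The last step uses $P\mu=e^{-\ell}\mu M$ and Stirling's formula. Therefore
$$\mathbb EA=g^w\pi\ge n^{(\xi-o(1))w}\ge n^{\xi w/2}.$$

Let $B$ count the ordered pairs of good candidates, equal or not, that are true on a common row. We split these pairs according to the number $j$ of literals they share.

A candidate has at most $2^wn^{\xi w/4}$ partners with $j>(1-\xi/4)w$. Such pairs contribute to $\mathbb EB$ at most
$$2^wn^{\xi w/4}\,\mathbb EA\le 2^wn^{-\xi w/4}(\mathbb EA)^2\le(\mathbb EA)^2/N.$$

Now let $j\le(1-\xi/4)w$, and let $\nu$ be the probability that a row satisfies both candidates. Then
$$\nu\le\mu\rho^{\xi w/4}\qquad\text{and}\qquad\nu\le\mu^2(1-\rho)^{-j}.$$
The first bound gives $\nu M\le N^{-\Omega(1)}$. Put $y=s^2\nu/(P\mu^2)$, and note that $y\le\nu MW^2=o(1)$. The probability that both candidates are good and have exactly $k$ common rows is at most
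$$\frac{P^{2s-k}}{k!\,(s-k)!^2}\,\nu^k\mu^{2s-2k}(1-2\mu+\nu)^{M-2s}\le(1+o(1))\,\pi^2\frac{y^k}{k!}.$$
The sum over $k\ge1$ is at most $2\pi^2y\le2\pi^2s^2(1-\rho)^{-j}/P$. At most $g^{2w}\binom wjg^{-j}$ ordered pairs share exactly $j$ literals. Since $w=o(g)$, we obtain
$$\mathbb EB\le(\mathbb EA)^2\left[\frac1N+\frac{2s^2}{P}\Big(1+\frac1{(1-\rho)g}\Big)^w\right]\le\frac{4s^2}{P}(\mathbb EA)^2.$$

Join two distinct good candidates if they have a common row. By Turán's theorem this graph has an independent set of size at least $A^2/B$, where $0/0=0$. By Cauchy–Schwarz,
$$\mathbb E[A^2/B]\ge(\mathbb EA)^2/\mathbb EB\ge P/(4s^2).$$
A largest independent set thus covers at least $P/(4s)\ge P/W^2$ rows in expectation. $\square$

**Lemma 4.2.** Fix $q,\beta\in(0,1)$. Consider a matrix of independent Bernoulli$(q)$ entries with $n^{1-o(1)}\leq n$ columns, $P_0$ positive rows and $Q\ge\beta N$ negative rows, where $P_0+Q\le N$. Uniformly in $P_0$ and $Q$, there is whp a consistent DNF $F$ with
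$$|F|\ln n\le\Gamma(q)\ln\binom{P_0+Q}{P_0}+o(N),$$
all of whose terms have length at least $(1-o(1))w_0$.

**Proof.** Fix $\gamma>\Gamma(q)$ and $\xi\in(0,1)$. Divide the columns into $\lceil W^3\rceil+1$ blocks of size $n^{1-o(1)}$. While at least $N/W^2$ positive rows are uncovered, apply Lemma 4.1 to these rows and the negative rows, using a new block. The entries of that block are independent of all earlier choices.

Let $R_k$ be the number of uncovered positive rows after $k$ rounds, or $0$ if the process has stopped. Then $\mathbb ER_{k+1}\le(1-W^{-2})\mathbb ER_k$. After $\lceil W^3\rceil$ rounds the expectation is at most $Ne^{-W}=o(1)$, so whp the process has stopped.

Number the positive rows $P_0,P_0-1,\dots$ in the order in which they are covered. Row $i$ is covered in a round that starts with $P\ge i$, and in that round $\ln(M/P)\le\ln(1+Q/i)$. Divide the length of each term equally among the $s$ rows it newly covers. By (4), the total length times $\ln n$ is at most
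$$\frac{\gamma+o(1)}{1-\xi}\sum_{i=1}^{P_0}\ln\frac{Q+i}{i}=\frac{\gamma+o(1)}{1-\xi}\ln\binom{P_0+Q}{P_0}.$$

Finally, take $\lceil3\ln N/\ln(1/\rho)\rceil\ge w_0$ columns of the last block. Two rows agree on them with probability at most $N^{-3}$, so whp all rows differ there. Cover each remaining positive row by the term that records its values in these columns. This adds $O(N\ln N/W^2)=o(N/\ln n)$ literals. Since $\gamma$ and $\xi$ were arbitrary, the lemma follows. $\square$

**Theorem 4.3.** If the data have irrelevant features of bias $q$, then whp
$$(H-o(1))\frac N{\ln n}\le|\hat F|\le(\Gamma(q)H+o(1))\frac N{\ln n}.$$

**Proof.** The lower bound is Lemma 3.3 with $\varphi=0$.

For the upper bound, fix $r$ and partition the rows into cells according to $(Z_1,\dots,Z_r)$. We may ignore cells of probability zero. If $Y=1$ almost surely on a cell, cover it by the conjunction that defines it.

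Every other cell whp contains at least $\beta N$ negative rows, for some fixed $\beta>0$. Condition on all $(Z^{(i)},Y^{(i)})$ and apply Lemma 4.2 to the irrelevant features in each such cell. Add the $r$ literals of the cell to every term obtained. This multiplies the length by $1+o(1)$, and the disjunction over all cells is consistent.

The logarithms of the binomial coefficients sum whp to at most $(H_r+o(1))N$, where $H_r=\mathbb E\,h(\Pr[Y=1\mid Z_1,\dots,Z_r])$. By martingale convergence, $H_r\to H$. $\square$

**Theorem 4.4.** Suppose the data have irrelevant features of bias $q$.

(a) If $\ln q/\ln(1-q)$ is irrational, then for every bounded measurable $\psi$,
$$\mathbb E\,\psi(Z,\hat F(X))\to\mathbb E\,\psi(Z,Y)\quad\text{in probability.}$$
In particular,
$$E_{\rm out}(\hat F)\to\mathbb E\,[\,2\eta(Z)(1-\eta(Z))\,]\quad\text{in probability.}$$

(b) For every $q$, under independent noise of rate $\varepsilon$, whp
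$$(\varepsilon/e)^2-o(1)\le E_{\rm cl}(\hat F)\le4h(\varepsilon)+o(1).$$

**Proof.** (a) By Theorem 4.3, Corollary 3.4(a) applies with $\tau=H$. For the error, take $\psi(z,y)=1-\eta(y\mid z)$.

(b) Corollary 3.4(b) applies with $\tau=2h(\varepsilon)$. If $v<(\varepsilon/e)^2$, then $c(v)>2\varepsilon\ln(e/\varepsilon)\ge2h(\varepsilon)$. If $4h(\varepsilon)<v<1$, then $c(v)\ge v/2>2h(\varepsilon)$. $\square$

Part (a) is an asymptotic form of feature calibration for every partition determined by $Z$. On each part, the shortest DNF predicts $1$ as often as the label is $1$. Part (b) says that the clean error stays positive but vanishes with the noise rate, which is the sense in which we call the overfitting tempered.

The same proofs apply to shortest decision lists and shortest formulas over $\wedge,\vee,\neg$. These languages contain the DNFs at the same length and express at most $(Cn)^L$ functions with $L$ literals, so only the constant in (1) changes.

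One may also count terms instead of literals.

**Theorem 4.5.** Suppose that $X$ consists of $Z=(Z_1,\dots,Z_r)$, with $r$ fixed, and $n-r$ irrelevant features of bias $q$, where $\ln q/\ln(1-q)$ is irrational. Then Theorem 4.4(a) also holds for any consistent DNF $F$ with the fewest terms.

**Proof.** By negating features we may assume that $q\ge1/2$. The construction in Theorem 4.3 shows that whp $F$ has at most $(H+o(1))N/(w_0\ln n)$ terms.

Fix $\xi>0$ and let $k=\lceil(1+\xi)w_0\rceil$. The probability that some conjunction of $k$ irrelevant literals is true on at least $d$ rows is at most $(2n)^k(Nq^k)^d\le(2n)^kN^{-\xi d}$. This tends to zero for $d=\lceil C\ln n\rceil$ with $C$ large.

Delete from $F$ all terms of length greater than $k+r$. Whp this changes $F$ on $O(N/w_0)=o(N)$ rows, and on a set of inputs of probability at most $Nq^k=o(1)$. The remaining DNF $F'$ has $\tau(F')\le(1+\xi)H+o(1)$. Apply Corollary 3.4(a) to $F'$ and let $\xi\to0$. $\square$

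## 5. Uniform features and sparse features

We now show that the nearest-neighbour limit can fail when $q=1/2$ and when $q$ tends to zero. In this section the target is constant, so $Y$ is independent of $X$. All features are independent. In addition to (2) we assume that
$$\ln N=o(\ln n). \tag{5}$$
Corollary 5.4 passes to polynomial $n$.

Fix $\varepsilon\in(0,1/2)$. For $a\in(\varepsilon,1]$, let $v(a)$ be the unique root in $(0,1)$ of
$$(a-\varepsilon)\ln\frac1v=(1-\varepsilon)\ln\frac1{1-v},\qquad\text{equivalently}\qquad a\ln\frac1v=c(v). \tag{6}$$
The function $v(a)$ is continuous and strictly increasing, and $v(1)=1/2$. It equals $\varepsilon$ at $a_0=h(\varepsilon)/\ln(1/\varepsilon)$. We have $\varepsilon<a_0<2\varepsilon$, since $(1-\varepsilon)\ln\frac1{1-\varepsilon}<\varepsilon\ln\frac1\varepsilon$.

Both theorems use the following selection lemma.

**Lemma 5.1.** Consider $t=o(N)$ families of $K$ Boolean functions each, where different families depend on disjoint sets of features. Suppose that every function is true with probability $\mu=o(1)$, and that two distinct functions in one family are both true with probability $o(\mu)$, uniformly. Let $t\mu\to\ln(1/v)$, where $0<v\le1/2$. Draw $m=\Theta(N)$ independent rows, and suppose that
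$$t\ln K\ge m\ln\frac1{1-v}-o(N).$$
Then whp one can choose one function from each family so that their disjunction is true on all but $o(N)$ of the rows.

**Proof.** Let $A$ count the choices whose disjunction is true on all $m$ rows. Each disjunction is true on a given row with probability $1-v+o(1)$. If two choices agree in $j=ut$ families, both disjunctions are true with probability $1-2v+v^{2-u}+o(1)$. Put
$$\chi(u)=\ln\frac{1-2v+v^{2-u}}{(1-v)^2}.$$
Since $1-2v\ge0$, the function $\chi$ is convex. Also $\chi(0)=0$ and $\chi(1)=\ln\frac1{1-v}$. Hence
$$\frac{\mathbb EA^2}{(\mathbb EA)^2}\le\sum_{j=0}^t\binom tjK^{-j}\exp\Big(\frac jt\,m\chi(1)+o(N)\Big)\le e^{o(N)},$$
and so $\Pr[A>0]\ge e^{-o(N)}$.

Let $D$ be the least number of rows left uncovered by any choice. Changing one row changes $D$ by at most one. McDiarmid's inequality gives $e^{-o(N)}\le\Pr[D=0]\le e^{-2(\mathbb ED)^2/m}$. Thus $\mathbb ED=o(N)$, and Markov's inequality completes the proof. $\square$

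**Theorem 5.2.** Assume (2) and (5). Let $X$ be uniform on $\mathcal B^n$, let $f\equiv1$, and let the noise rate be $\varepsilon$. Let $w$ be the least positive integer with $2^ww\ln n\ge\varepsilon N$, and put $a_N=2^ww\ln n/N$. Along any subsequence on which $a_N\to a\in[a_0,2\varepsilon)$,
$$E_{\rm cl}(\hat F)\to v(a)\quad\text{in probability.}$$

**Proof.** Condition on the labels. We may assume that there are $Q=(\varepsilon+o(1))N$ negative rows. Put $v=v(a)$, $\Lambda=\ln(1/v)$, $\mu=2^{-w}$ and $t=\lceil\Lambda/\mu\rceil$. Then $w\sim\log_2N$, and
$$Q\mu=(\varepsilon/a+o(1))\,w\ln n,\qquad tw\ln n=(a\Lambda+o(1))N.$$

*Step 1: the length.* From half of the columns form $t$ disjoint blocks, each consisting of $w$ groups of $g=n^{1-o(1)}$ columns. This is possible by (5). In a given block, consider the $g^w$ terms with one unnegated literal from each group. Let $A$ count those that are false on every negative row. Then
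$$\mathbb EA=g^w(1-\mu)^Q=n^{(1-\varepsilon/a+o(1))w}.$$

Let $\xi=(1-\varepsilon/a)/2$. Two terms sharing at most $(1-\xi)w$ literals are both true with probability $\nu\le\mu2^{-\xi w}$. As $Q\nu=o(1)$, both are counted with probability $(1-2\mu+\nu)^Q=(1+o(1))(1-\mu)^{2Q}$. Each term has at most $2^wn^{\xi w}=o(\mathbb EA)$ other partners. Therefore $\operatorname{Var}A=o((\mathbb EA)^2)$, and whp $A\ge\mathbb EA/2$ in all but $o(t)$ blocks.

In each such block, greedily keep counted terms that pairwise differ in at least $\sqrt w$ groups. This loses a factor of at most $2^wn^{\sqrt w}$, so we can keep $K=n^{(1-\varepsilon/a-o(1))w}$ terms. Any two of them are both true with probability at most $\mu2^{-\sqrt w}$. By (6),
$$t\ln K=(a-\varepsilon)\Lambda N+o(N)=(1-\varepsilon)N\ln\frac1{1-v}+o(N).$$

These families depend only on the negative rows. By Lemma 5.1, at most $t$ of their terms cover all but $o(N)$ positive rows. Lemma 4.2, applied to the other half of the columns, covers the rest with $o(N/\ln n)$ literals. Thus whp
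$$|\hat F|\le(1+o(1))tw,\qquad\tau(\hat F)\le a\Lambda+o(1)=c(v)+o(1).$$
Since $v\ge\varepsilon$, Corollary 3.4(b) gives $E_{\rm cl}(\hat F)\le v+o(1)$.

*Step 2: the terms are long.* The expected number of terms of length $w-1$ that are false on all negative rows is at most
$$(2n)^{w-1}e^{-2Q\mu}=n^{(1-2\varepsilon/a+o(1))w}=o(1).$$
A shorter term with this property could be extended to one of length $w-1$. So whp every term of $\hat F$ has length at least $w$. Consequently $\hat F$ has at most $(1+o(1))t\le2t$ terms, and their probabilities sum to at most $\Lambda+o(1)$. The terms of length greater than $2w$ have total probability $o(1)$, and we set them aside.

*Step 3: the terms leave enough of the cube uncovered.* Call a feature *frequent* if it occurs in more than $w$ terms of $\hat F$. There are at most $2t$ frequent features. Call a remaining term *poor* if fewer than $\sqrt w$ of its features are infrequent, and *rich* otherwise.

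The disjunction $G$ of the poor terms is described by a list of $2t$ features and at most $2t$ terms. Each term uses at most $\sqrt w$ arbitrary literals and at most $2w$ literals from the list. By (5), $G$ belongs to a fixed class of
$$\exp\big(O(t\sqrt w\ln n+tw\ln N)\big)=e^{o(N)}$$
functions. A fixed function that is true with probability at least $\delta$ is false on all negative rows with probability at most $e^{-\delta Q}$. A union bound shows that whp $\Pr[G(X)=1]=o(1)$.

Now fix the sample and condition on the frequent features of a fresh input. A rich term $T$ is then true with a probability $p_T\le2^{-\sqrt w}$. It shares an infrequent feature with at most $2w^2$ other terms. The local lemma applies with $x_T=(1+1/w)p_T$, because $(1+1/w)(1-4w^22^{-\sqrt w})\ge1$ for large $w$. So all rich terms are false with conditional probability at least $\exp(-(1+o(1))\sum_Tp_T)$.

The mean of $\sum_Tp_T$ is at most $\Lambda+o(1)$. By Jensen's inequality,
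$$E_{\rm cl}(\hat F)=\Pr[\hat F(X)=0]\ge e^{-\Lambda}-o(1)=v-o(1).\qquad\square$$

The limits in Theorem 5.2 fill the interval $[\varepsilon,v(2\varepsilon))$. Feature calibration for the trivial partition would require every one of them to equal $\varepsilon$. Moreover, (6) gives $v(2\varepsilon)\sim\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$. The upper bound in Theorem 4.4(b) is therefore tight up to a constant factor.

**Theorem 5.3.** Assume (2) and (5). Let $f\equiv0$, let the noise rate be $\varepsilon$, and fix $a$ with $a_0\le a<1-\varepsilon$. If the features are independent Bernoulli$(q)$ bits with $q=\ln n/(aN)$, then
$$E_{\rm cl}(\hat F)\to v(a)\quad\text{in probability.}$$
For $\varepsilon\le1/4$ one may take $a=1-2\varepsilon$, and this limit tends to $1/2$ as $\varepsilon\to0$.

**Proof.** Condition on the labels. We may assume that there are $P=(\varepsilon+o(1))N$ positive rows. Put $v=v(a)$, $\Lambda=\ln(1/v)$ and $t=\lceil\Lambda/q\rceil$, so that $t\ln n=(a\Lambda+o(1))N$.

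*Step 1: the length.* Call a column *safe* if it vanishes on all positive rows. This has probability $n^{-\varepsilon/a+o(1)}$. Divide half of the columns into $t$ blocks of size $n^{1-o(1)}$. By Chernoff's bound, whp each block contains $K=n^{1-\varepsilon/a-o(1)}$ safe columns. By (6), Lemma 5.1 applies to the negative rows with $\mu=q$. It gives $t$ safe columns such that all but $R=o(N)$ negative rows have a one in at least one of them.

We deal with these $R$ rows in steps, using $\lfloor n/(2N)\rfloor$ new columns in each step. Let $\delta=(1-\varepsilon/a)/2$. When $i$ rows remain, put
$$s=\min\big(i,\ \lfloor\delta\ln n/\ln(N/i)\rfloor\big).$$
Then $1\le s\le Nq$. A new column is safe and has exactly $s$ ones in the remaining rows with probability at least
$$(iq/s)^s(1-q)^{P+i}\ge(i/N)^sn^{-\varepsilon/a-o(1)}\ge n^{-1+\delta-o(1)}.$$
So whp every step finds such a column. Every step but the last removes at least $\delta\ln n/(2\ln(N/i))$ rows. The number of steps is therefore at most
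$$1+\sum_{i=1}^R\frac{2\ln(N/i)}{\delta\ln n}=o(N/\ln n).$$

The conjunction of the negations of all chosen features is consistent. Hence whp $|\hat F|\le(1+o(1))t$ and $\tau(\hat F)\le c(v)+o(1)$. Corollary 3.4(b) gives $E_{\rm cl}(\hat F)\le v+o(1)$.

*Step 2: some term has only negated literals.* The expected number of ones of a column in the negative rows is $((1-\varepsilon)/a+o(1))\ln n$, and $(1-\varepsilon)/a>1$. Chernoff's bounds and a union bound give constants $0<c_1<c_2$ with the following property. Whp, every column has at least $c_1\ln n$ ones in negative rows and at most $c_2\ln n$ ones in all.

Let $d=\lceil3\ln n/\ln N\rceil$. Two columns have $d$ or more common ones with probability at most $(Nq^2)^d\le n^{-3+o(1)}$. So whp no two columns do.

Consider a term of $\hat F$ of length $k$. If it has at least two unnegated literals, it is true on at most $d$ rows. If it has exactly one, its negated literals must exclude at least $c_1\ln n$ negative rows, and each excludes at most $d$ of them. Then $kd\ge c_1\ln n$, so the term is true on at most $(c_2/c_1)kd$ rows.

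The terms containing an unnegated literal thus cover only $O(d|\hat F|)=o(N)$ rows. Since $\hat F$ covers $P$ rows, it has a term with only negated literals. That term alone gives
$$E_{\rm cl}(\hat F)=\Pr[\hat F(X)=1]\ge(1-q)^{|\hat F|}\ge v-o(1).$$

The last assertion of the theorem follows from $a_0<2\varepsilon$ and (6). $\square$

**Corollary 5.4.** Fix $\varepsilon$ and $a$ as in Theorem 5.2 or Theorem 5.3, and fix $\delta>0$. Replace (5) by $n=N^\alpha$, where $\alpha$ is a sufficiently large fixed integer. Then
$$\Pr\big[\,|E_{\rm cl}(\hat F)-v(a)|>\delta\,\big]\le\delta$$
for all large $N$, taken along any subsequence with $a_N\to a$ in the case of Theorem 5.2. In particular, for uniform features and $n=N^\alpha$ with $\alpha$ large, the error of the shortest DNF does not converge in probability.

**Proof.** Otherwise there are $\alpha_k\to\infty$ and $N_k\ge e^{\alpha_k}$ for which the bound fails, with $a_{N_k}\to a$ in the uniform case. The sequence $n_k=N_k^{\alpha_k}$ satisfies (2) and (5), which contradicts the corresponding theorem.

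For the last assertion, every $a\in(\varepsilon,2\varepsilon)$ is a limit point of $a_N$. Indeed, for each large $w$ one can choose $N$ with $N/\ln N\sim\alpha2^ww/a$. Apply the first assertion to two values of $a$ in $[a_0,2\varepsilon)$ and a small $\delta$. $\square$

## 6. Numerical illustration

Table 1 compares the limits of the clean error in the three cases. The last two rows are roots of (6) and give the suprema of the limits in Theorems 5.2 and 5.3. They are not simulation results.

**Table 1.** Limiting clean error of the shortest DNF.

| Noise rate $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| Fixed bias with $\Gamma(q)=1$ | 0.010 | 0.050 | 0.100 | 0.200 |
| Uniform features, $v(2\varepsilon)$ | 0.034 | 0.110 | 0.176 | 0.276 |
| Sparse features, $v(1-\varepsilon)$ | 0.498 | 0.491 | 0.480 | 0.450 |

## 7. Conclusion

When the probability of a term can be tuned finely, each literal of the shortest DNF stores asymptotically $\ln n$ nats of label noise. The DNF then has the limiting error of the nearest-neighbour rule. With uniform features the probability of a term is a power of two, and this can make the error oscillate. With sparse features, the cheapest way to store a little noise can be to misclassify almost half of the inputs.

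For uniform features we have exact limits only for a constant target, in high dimension, and for the range of $a_N$ in Theorem 5.2. In the other cases we have only the bounds of Theorems 4.3 and 4.4(b). Finding the exact limits there remains open, as does the corresponding question for smallest decision trees.

## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inform. Process. Lett.*, 24(6):377–380, 1987.

[2] Y. Crama, P. L. Hammer, and T. Ibaraki. Cause-effect relationships and partially defined Boolean functions. *Ann. Oper. Res.*, 16:299–325, 1988.

[3] E. Boros, Y. Crama, P. L. Hammer, T. Ibaraki, A. Kogan, and K. Makino. Logical analysis of data: classification with justification. *Ann. Oper. Res.*, 188:33–61, 2011.

[4] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569, 2022.

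[5] N. S. Manoj and N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

[6] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. In *NeurIPS*, 2024. arXiv:2410.19092.

[7] P. Nakkiran and Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.

[8] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13(1):21–27, 1967.

[9] N. Pippenger. The shortest disjunctive normal form of a random Boolean function. *Random Structures Algorithms*, 22(2):161–186, 2003.

[10] A. M. Frieze. On the independence number of random graphs. *Discrete Math.*, 81(2):171–175, 1990.

[11] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
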